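# SlateRoot: a Square-Root Limit on Item Decompositions for Reinforcement Learning with Slate Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender repeatedly shows a slate of $N$ items from a catalog of size $K\gg N$. The SlateFree decomposition of Giovanidis evaluates any policy with only $K$ marginal $Q$ values per state. We ask how many such evaluations are needed to find a near-optimal policy, when evaluations are exact and computation is free. We also allow marginals over sets of $d$ items. The users are mixtures of simple profiles, a class that contains all random utility models and the three users on which SlateFree was tested. For fixed $N$, and up to logarithms, we prove that $K^{N/2-d}$ evaluations are necessary and $\max\{1,K^{(N+1)/2-d}\}$ are sufficient. Hence polylogarithmically many evaluations suffice if the marginals cover more than half of the slate, and do not suffice if they cover less than half. For deterministic learners, or for unrestricted users, the answer rises to $K^{N-d}$.

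## 1 Introduction

In sequential recommendation an agent chooses $N$ out of $K$ items at every step, so a tabular method stores about $\binom KN$ values per state. Giovanidis (2022) showed that policy evaluation needs far fewer. The average value of the slates that contain item $j$ satisfies a closed system of Bellman equations, for every Markovian user. His algorithm, `SlateFree`, learns this table of $K$ values per state and recommends the $N$ best items. It reaches the optimum in simulations, at a speed that hardly depends on $N$, but no guarantee is proved.

Evaluating a policy and improving it are different tasks. The table depends on the policy, so an agent can gather more information by evaluating more policies. It can also enlarge the table to pairs or triples of items. To see how far these ideas can go, we grant the agent the exact table of any policy it names, and we count the tables. With the undecomposed table, policy iteration needs a number of evaluations that does not grow with $K$.

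**Our contribution.** Call a table *of order $d$* if it has one marginal per set of $d$ items, so that SlateFree has order one. Call a user a *population* if it is a mixture of ranking profiles and of the must-include profiles that appear as User-3 in Giovanidis (2022). Fix $N$, a discount $\lambda\ge1/2$ and an accuracy $\epsilon\le1/16$, and ignore logarithms.

(i) Every learner needs $K^{N/2-d}$ tables on some population. The bound holds for adaptive, randomised learners with infinite precision.

(ii) A randomised learner, `SlateRoot`, solves every population with $\max\{1,K^{(N+1)/2-d}\}$ tables.

(iii) If the learner is deterministic, or if the user is an arbitrary Markov kernel, $K^{N-d}$ tables are necessary and sufficient.

Thus marginals can replace the $K^N$ slate values by roughly their square root, and no further. For odd $N$, the smallest order that works with polylogarithmically many tables is exactly $(N+1)/2$. Order one fails in this sense for every $N\ge3$.

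Section 2 defines the model and proves the lower bounds. Section 3 presents `SlateRoot`. Section 4 compares the bounds and states what remains open.

**Related literature.** Slate-MDPs were introduced by Sunehag et al. (2015). Ie et al. (2019) decomposed them under a given choice model. The closest lower bound is by Simchowitz et al. (2016), who hide one special set in a constant background and show that about $\binom KN$ sets must be sampled. That construction gives nothing here, because the order-one table of the uniform policy already reveals the hidden items. Chierichetti et al. (2024) determine how large the displayed slates must be to learn a random utility model. In our problem the slate size is fixed, and the limited resource is the number of averages observed.

The entries of a table are linear measurements. Lower bounds for adaptive measurements usually add independent noise to each answer (Arias-Castro et al., 2013; Kacham and Woodruff, 2023), and we borrow the divergence argument of the former. Our answers are exact, so the noise must be part of the population, where it occupies only a small subspace. The main step is to show that the learner cannot avoid this subspace. It combines a lower-tail bound in the style of Oliveira (2016) with a density argument related to the max-information of Dwork et al. (2015). Krieg et al. (2024) compare deterministic and randomised errors for $m$ exact measurements on general convex sets, but with a loss of $m^{3/2}$, which is too much at constant accuracy.

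The upper bound first fits in Euclidean norm (Pajor and Tomczak-Jaegermann, 1986) and then sketches the residual (Mathé, 1991; Charikar et al., 2002). This two-step pattern goes back to Heinrich (1992). We make it work with marginal tables, whose entries each see only the slates containing a given set.

## 2 Limits of decomposed slate-MDPs

We use the slate-MDP of Giovanidis (2022). The states are the items $\mathcal K=\{0,\dots,K-1\}$, with $K\ge N+2$. The actions $\mathcal A(s)$ are the $N$-subsets of $\mathcal K\setminus\{s\}$. The costs $c(s,\omega)\in[0,1]$ and the discount $\lambda\in(0,1)$ are known. The user is an unknown kernel $\mathbb P[s'|s,\omega]$. A stationary policy $\pi$ has values

$$Q_\pi(s,\omega)=c(s,\omega)+\lambda\sum_{s'}\mathbb P[s'|s,\omega]V_\pi(s'),\qquad V_\pi(s)=\sum_\omega\pi_s(\omega)Q_\pi(s,\omega).$$

It is *$\epsilon$-optimal* if $V_\pi(s)\le V^*(s)+\epsilon$ at every state. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and

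$$M=\binom{K-1}{N},\qquad H=\frac1{1-\lambda},\qquad L=N\log K .$$

Note that $L\ge1$ and $M\le e^L$.

### 2.1 Populations, marginal tables, and learners

**Definition 1.** A *ranking profile* is an ordered list of acceptable items together with a search target $z\in\mathcal K$. It moves to the first listed item that the slate contains, or to $z$ if there is none. A *must-include profile* is a set $Y\subseteq\mathcal K$ together with a target $z$. It moves to a uniform item of the slate if the slate meets $Y$, and to $z$ otherwise. A user is a *population* if, at each visit to a state $s$, it draws a fresh profile from a distribution that depends only on $s$.

Mixtures of rankings give all random utility models, including logit users. They also give User-1 and User-2 of Giovanidis (2022), by listing the desired items in random order with the retention probability and listing nothing otherwise. User-3 is a must-include profile with a random target.

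**Definition 2.** Let $1\le d\le N$. For a set $J$ of $d$ items, put $r^\pi_{s,J}=\sum_{\omega\supseteq J}\pi_s(\omega)$. The *order-$d$ table* of $\pi$ consists of the numbers

$$r^\pi_{s,J}\,Q_\pi(s,J):=\sum_{\omega\supseteq J}\pi_s(\omega)Q_\pi(s,\omega),\qquad s\in\mathcal K,\quad J\subseteq\mathcal K\setminus\{s\},\quad |J|=d.$$

For $d=1$ these are the item frequencies and state-item functions of SlateFree.

**Definition 3.** An *order-$d$ learner with $R$ tables* chooses $R$ stationary policies one after another and receives the exact order-$d$ table of each. It then outputs a stationary policy. Its choices are arbitrary measurable functions of earlier tables and of a random seed. It *solves* a class of users if, for all costs and every user in the class, the output is $\epsilon$-optimal with probability at least $2/3$.

### 2.2 Lower bound for populations

All our hard instances have the same form. State $0$ has cost $0$. Every other state has cost $1$ and is absorbing, which is the profile with an empty list and that state as target. At state $0$, the user shown $\omega$ stays with probability $f(\omega)$, and otherwise clicks a uniform item of $\omega$. With $p=\langle\pi_0,f\rangle$ we get

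$$V_\pi(0)=H-\frac1{1-\lambda p},\qquad Q_\pi(0,\omega)=\lambda H-\frac{\lambda f(\omega)}{1-\lambda p}.$$

Consider the $\binom{K-1}d$ linear forms $\sum_{\omega\supseteq J}\pi_0(\omega)f(\omega)$. They sum to $\binom Nd p$, so they determine the table. A learner with $R$ tables can therefore be simulated by

$$m=R\binom{K-1}{d}$$

adaptive queries $\langle w,f\rangle$, with $w\in\mathbb R^M$. For $\lambda\ge1/2$ the derivative of $V_\pi(0)$ in $p$ is at most $-1/2$. Hence an $\epsilon$-optimal policy satisfies

$$\langle\pi_0,f\rangle\ge\max_\omega f(\omega)-2\epsilon. \tag{1}$$

The must-include profile with set $Y\subseteq\{1,\dots,K-1\}$ and target $0$ gives the vector $u_Y(\omega)=\mathbf 1(\omega\cap Y=\emptyset)$. So every $f$ in $\mathcal F=\operatorname{conv}\{u_Y\}$ comes from a population. The set $\mathcal F$ contains $0$. It also contains the indicator $e_A$ of each slate $A$, for which $Y$ is the complement of $A$.

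For a uniformly random $Y$, write $\varphi_w=\langle w,u_Y\rangle$ and $\|w\|_*^2=\mathbb E\varphi_w^2$. The next three Properties are proved in the Appendix.

**Property 1.** We have $\|w\|_*^2\ge\operatorname{Var}\varphi_w\ge4^{-N}\|w\|^2$. For every real $a$, we have $\mathbb E(\varphi_w-a)^4\le9^N\big(\mathbb E(\varphi_w-a)^2\big)^2$.

In particular $\|\cdot\|_*$ comes from an inner product, and with $B=2^N\sqrt M$,

$$|\langle w,x\rangle|\le B\|w\|_*\qquad\text{for all }x\in[0,1]^M. \tag{2}$$

**Property 2.** The average of $n$ independent copies of a variable $Z\ge0$ falls below $\mathbb EZ-\delta$ with probability at most $\exp\big(-n\delta^2/(2\mathbb EZ^2)\big)$.

Let $X=(x^1,\dots,x^n)$ be independent copies of $u_Y$. For vectors $w_1,\dots,w_t$, let $\Sigma_t$ be the $t\times t$ matrix with entries $\frac1n\sum_a\langle w_i,x^a\rangle\langle w_j,x^a\rangle$. We say that $X$ *masks* these vectors if $\Sigma_t\succeq\frac12I$. In that case it also masks every initial segment of them.

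**Property 3.** Fixed $\|\cdot\|_*$-orthonormal vectors $w_1,\dots,w_t$ are masked except with probability at most $(17B)^t\exp\big(-n/(32\cdot9^N)\big)$.

**Theorem 1. [Square-root lower bound]** *Let $\lambda\ge1/2$ and $L/\sqrt M\le\epsilon\le1/16$. Every order-$d$ learner that solves all populations with $R$ tables satisfies*

$$R\binom{K-1}{d}>\frac{\sqrt M}{2^{17}\,6^N\,\epsilon L}.$$

*Proof.* Suppose instead that $m\le2^{-17}6^{-N}\sqrt M/(\epsilon L)$. Then $m\le M$. The range of $\epsilon$ also gives $e^L\ge M\ge256L^2$.

*1. The population.* We hide one slate behind $n$ random profiles with random weights. Set

$$n=\Big\lceil(3/2)^N\sqrt M/\epsilon\Big\rceil\le e^{2L},\qquad\theta=8\epsilon .$$

Independently, draw a uniform slate $A$, the vectors $X$, and Gaussians $\xi_1,\dots,\xi_n$ of mean $0$ and variance $1/(8L)$. Put

$$f=\theta e_A+b,\qquad b=\frac1{4n}\sum_{a=1}^n(1+\xi_a)x^a .$$

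Call $(X,\xi)$ *regular* if all $|\xi_a|\le1$ and $|b(\omega)-2^{-N-2}|\le\epsilon$ for all $\omega$. The first condition fails with probability at most $2ne^{-4L}$. For the second, replace $\xi_a$ by $\xi_a\mathbf 1(|\xi_a|\le1)$. Then $b(\omega)$ is an average of independent terms in $[0,1/2]$ with mean $2^{-N-2}$. Since $n\epsilon^2\ge L$, Hoeffding's inequality bounds the failure probability by $2Me^{-8L}$. So $(X,\xi)$ is regular except with probability $4e^{-2L}<0.001$.

For regular $(X,\xi)$ the weights in $f$ are nonnegative and sum to at most $\theta+\frac12\le1$, so $f\in\mathcal F$. Moreover (1) then forces $\theta\pi_0(A)\ge\theta-4\epsilon$. We can therefore fix the learner's seed so that its output satisfies

$$\Pr[\pi_0(A)\ge1/2]>0.6. \tag{3}$$

Extend the learner arbitrarily to all real answer sequences. By Gram–Schmidt we may assume that its queries $w_1,\dots,w_m$ are $\|\cdot\|_*$-orthonormal, with redundant queries replaced by new directions. Each $w_t$ is a function of the earlier answers $y_1,\dots,y_{t-1}$.

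Given $X$ and $A$, the answers to $t$ fixed queries are Gaussian with covariance $\sigma^2\Sigma_t$, where $\sigma^{-2}=128nL$. Adaptive queries have the same conditional laws. Indeed, by induction on $t$, the law of $\xi$ given $X$, $A$ and the past answers is its prior conditioned on the linear equations observed so far. If $w_1,\dots,w_t$ are masked, then $y_t$ is conditionally Gaussian with variance $\sigma^2/(\Sigma_t^{-1})_{tt}\ge\sigma^2/2$.

*2. The learner cannot avoid the noise.* A query orthogonal to all the $x^a$ would see $e_A$ without noise. Such queries exist whenever $n<M$, so we must show that they cannot be found.

**Lemma 1.** *If the learner is run on $b$, then $X$ masks $w_1,\dots,w_m$ with probability at least $0.99$.*

*Proof of Lemma 1.* We may assume $m\ge1$. Let $E_t$ be the event that masking first fails at query $t$ and that $y=(y_1,\dots,y_{t-1})$ lies in $[-B,B]^{t-1}$. By (2), the second condition holds whenever $(X,\xi)$ is regular.

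Given $X$, the density of $y$ is at most $\sigma^{-(t-1)}$ on the set where the first $t-1$ queries are masked. This is because it is a product of Gaussian densities with variances at least $\sigma^2/2$. Fubini's theorem gives

$$\Pr[E_t]\le\sigma^{-(t-1)}\int_{[-B,B]^{t-1}}\Pr_X\big[X\text{ does not mask }w_1(y),\dots,w_t(y)\big]\,dy .$$

Inside the integral the queries are fixed, so Property 3 applies. We have $34\le e^L$, $B^2\le e^{3L}$, $\sigma^{-1}\le e^{2L}$ and $n/(32\cdot9^N)\ge2^{12}mL$. Hence

$$\sum_{t\le m}\Pr[E_t]\le m\Big(\frac{34B^2}{\sigma}\Big)^me^{-n/(32\cdot9^N)}\le e^{7mL-2^{12}mL}<0.001 .$$

Adding the probability that $(X,\xi)$ is not regular proves the lemma. ∎

*3. The noise hides the slate.* Stop the learner just before its first unmasked query is answered, if there is one. Let $P_0$ and $P_A$ be the joint laws of $X$ and the answers received, on inputs $b$ and $b+\theta e_A$ respectively. The stopping rule is the same function of $X$ and the answers in both cases.

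Let $\tau\le m$ be the number of answers received, and let $v_A=(w_t(A))_{t\le\tau}$. Under $P_0$ and $P_A$ the conditional laws of $y_t$ are Gaussian with equal variances. The differences of their means, divided by their standard deviations, are the coordinates of $(\theta/\sigma)C^{-1}v_A$, where $\Sigma_\tau=CC^\top$ is the Cholesky factorisation. The chain rule for divergence gives

$$\mathrm{KL}(P_0\|P_A)=\frac{\theta^2}{2\sigma^2}\,\mathbb E_0\big[v_A^\top\Sigma_\tau^{-1}v_A\big]\le\frac{\theta^2}{\sigma^2}\,\mathbb E_0\sum_{t\le\tau}w_t(A)^2 .$$

By Property 1, $\|w_t\|^2\le4^N$. Also $n\le2(3/2)^N\sqrt M/\epsilon$. Therefore

$$\frac1M\sum_A\mathrm{KL}(P_0\|P_A)\le\frac{2^{13}\,4^N\epsilon^2Lmn}{M}\le\frac18 .$$

By Pinsker's and Jensen's inequalities, the total variation distance is at most $1/4$ on average over $A$.

Consider the event that the learner is stopped or outputs $\pi_0(A)\ge1/2$. Any output has this property for at most two slates $A$. So by Lemma 1 the event has average probability at most $0.01+2/M$ under $P_0$. Under $P_A$ its average probability is then at most $0.01+2/M+1/4<0.3$. This contradicts (3). ∎

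### 2.3 Deterministic learners and unrestricted users

**Theorem 2. [Full-table lower bounds]** *Let $\lambda\ge1/2$, $\epsilon\le1/16$ and $M\ge16$. Consider an order-$d$ learner with $R$ tables, and let $m=R\binom{K-1}d$.*

*(a) If it is deterministic and solves all populations, then $m+1>M/(4\cdot36^N)$.*

*(b) If it solves all Markovian users, then $m>M/(2^{11}L)$.*

*Proof.* (a) Let $\bar u=\mathbb Eu_Y$, a constant vector, and let $\rho=6^{-N}/2$. For any $w$ put $\psi=\varphi_w-\mathbb E\varphi_w$. Hölder's inequality gives $(\mathbb E\psi^2)^3\le(\mathbb E|\psi|)^2\,\mathbb E\psi^4$. With Property 1 this yields

$$\max_Y\psi\ge\tfrac12\mathbb E|\psi|\ge\tfrac12\,3^{-N}(\mathbb E\psi^2)^{1/2}\ge\rho\|w\| .$$

By the separation theorem, $\mathcal F$ contains the Euclidean ball of radius $\rho$ around $\bar u$.

Run the learner on $\bar u/2\in\mathcal F$. Let $\pi_0$ be its output, and let $\Pi$ be the orthogonal projection onto the span of its queries. Then $\sum_A(\|\Pi e_A\|^2+\pi_0(A))\le m+1$. If $m+1\le\rho^2M$, some $A$ has $\|\Pi e_A\|\le\rho$ and $\pi_0(A)\le\rho^2$. The vector

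$$f=\tfrac12(\bar u-\Pi e_A)+\tfrac12e_A$$

lies in $\mathcal F$. It gives the same answers as $\bar u/2$, and hence the same output. But $f(A)-\langle\pi_0,f\rangle\ge\frac12(1-\rho^2-2\rho)>2\epsilon$, contrary to (1).

(b) This part is the argument of Arias-Castro et al. (2013). Take $f=\frac12e_A+b$ with $A$ uniform. Let the $b(\omega)$ be independent Gaussians of mean $1/4$ and variance $\sigma^2=1/(2^{11}L)$. Except with probability $2e^{-3L}$, they all lie within $1/16$ of $1/4$. In that case $f\in[0,1]^M$, and (1) forces $\pi_0(A)\ge1/2$. So (3) holds for some seed.

Make the queries orthonormal in the Euclidean norm. Step 3 above then applies with $\Sigma_t=I$ and no stopping. The average divergence is $m/(8\sigma^2M)$. If $m\le M/(2^{11}L)$ this is at most $1/8$, so $\Pr[\pi_0(A)\ge1/2]\le2/M+1/4<0.6$, a contradiction. ∎

## 3 Decomposed policy iteration for slate actions

We now show that the square root in Theorem 1 can be attained, up to a factor $\sqrt K$. Write $\Lambda=\max\{1,K^{(N+1)/2-d}\}$.

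**Theorem 3. [SlateRoot]** *For $0<\epsilon\le1$, there is an order-$d$ learner that solves all populations with*

$$R\le2^{O(N)}\,\Lambda\,H^4\epsilon^{-1}\log^7(KH/\epsilon).$$

The learner performs policy iteration. Let $\pi$ be the current deterministic policy, with slate $\omega_s$ at state $s$. One iteration estimates every entry of $q=Q_\pi(s,\cdot)/H\in[0,1]^M$ to within $\alpha=\epsilon/(4H^3)$. We describe it for one state, but all states are processed at once with the same tables.

The table of $\pi$ gives $V_\pi$, and so also $q(\omega_s)$. Each profile defines a vector $\omega\mapsto\big(c(s,\omega)+\lambda\mathbb E[V_\pi(s')\mid\omega]\big)/H$. The convex hull $\mathcal Q$ of these vectors is known to the learner and contains $q$.

On the slates inside a set of $v$ items, there are at most $K(v+1)^v+K2^v\le K^{3v}$ distinct profiles. So the restriction of $\mathcal Q$ to those slates is the convex hull of at most $K^{3v}$ points.

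**Reading signed sums.** Fix $0<\zeta\le1$ and, at each state, weights $g(\omega)\in\{-1,0,1\}$. Two tables give all the sums

$$\sum_{\omega\supseteq J}g(\omega)q(\omega),\qquad|J|=d,\quad J\not\subseteq\omega_s, \tag{4}$$

to within $\zeta$. To see this, let $\eta=\zeta/(M^2H)$. Let $\pi^\pm$ put probability $\eta$ on each slate $\omega\ne\omega_s$ with $g(\omega)=\pm1$, and the rest on $\omega_s$. The Bellman operator of $\pi^\pm$ moves $V_\pi$ by at most $\eta MH$, so $|Q_{\pi^\pm}-Q_\pi|\le\eta MH^2$. The difference of the two table entries at $(s,J)$, divided by $\eta H$, is therefore within $\eta M^2H=\zeta$ of (4).

**Grouping the slates.** The estimation proceeds in stages. It maintains a family $\mathcal J$ of *open* $d$-sets, which initially consists of all $d$-subsets of $\mathcal K\setminus\{s\}$ not contained in $\omega_s$. Sets removed from $\mathcal J$ are *closed*. A slate other than $\omega_s$ is open if it contains no closed set. Whenever a set is closed, all open slates containing it receive their estimates. Once $\mathcal J$ is empty, every slate has been estimated.

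The next Property arranges the open slates so that the entries of a table measure disjoint sets of slates. Its proof is in the Appendix.

**Property 4.** Let $\Gamma=\lceil2^{N+3}L^2\rceil$. There are at most $\Gamma$ sets of open slates, called *groups*, with the following features. Each group is partitioned into *cells* that have distinct *owners* in $\mathcal J$.

(a) In a group $G$, the cell with owner $J$ is $\{\omega\in G:\omega\supseteq J\}$.

(b) If an open slate contains $J\in\mathcal J$, then it lies in a cell with owner $J$ in some group.

(c) If the slates of a group $G$ use $v$ items in total, then $\sqrt{v|G|}\le2^{N+2}d\Lambda|\mathcal J|$.

For a cell $C$, write $h_C$ for the restriction of a vector $h$ to $C$, and $\langle g,h\rangle_C=\langle g_C,h_C\rangle$. If $g$ is supported on $G$, then by (a) the sums (4) include $\langle g,q\rangle_C$ for every cell of $G$.

**SlateRoot updates.** The learner runs $I=\lceil H\log(2H/\epsilon)\rceil$ iterations of $2\ell$ stages each. Here $\ell=\lceil C_0(L+\log I)\rceil$ for a large absolute constant $C_0$. Put

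$$T=\Big\lceil\frac{2^{N+11}\Gamma d\Lambda\ell}{\alpha}\Big\rceil,\qquad\beta=\frac\alpha8\sqrt{\frac T\ell},\qquad\zeta=\frac{\alpha}{128\Gamma}.$$

`[SlateRoot stage]` Perform steps 1 and 2 for each group $G$, and then step 3.

1. *Fit.* Draw $T$ uniform sign vectors on $G$ and read their sums on all cells. Choose $\hat q\in\mathcal Q$ that matches all these readings to within $\zeta$. One exists, since $q$ does.
2. *Correct.* Draw $T$ fresh sign vectors $g^1,\dots,g^T$ on $G$. Let $z_{t,C}$ be the reading of $\langle g^t,q\rangle_C$ minus $\langle g^t,\hat q\rangle_C$. For each cell $C$ and each $\omega\in C$, compute
$$S_C=\frac1T\sum_t|z_{t,C}|,\qquad\tilde q_C(\omega)=\hat q(\omega)+\frac1T\sum_tg^t(\omega)z_{t,C}.$$
3. *Close.* Close every $J\in\mathcal J$ whose cells all satisfy $S_C\le\beta$. Give the slates in these cells the estimates $\tilde q_C$, choosing any one if there are several.

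The fit is controlled by a standard estimate, also proved in the Appendix.

**Property 5.** Let $G$ be partitioned into cells, and let $\mathcal D\subseteq[0,1]^G$ be the convex hull of at most $e^\kappa$ points. For independent uniform sign vectors $g^1,\dots,g^T$,

$$\mathbb E\sup_{h\in\mathcal D-\mathcal D}\sum_C\Big(\frac{\|h_C\|}{\sqrt2}-\frac1T\sum_t|\langle g^t,h\rangle_C|\Big)\le4\sqrt{\frac{2\kappa|G|}T}.$$

We also use Khintchine's inequality, $\mathbb E|\langle g,h\rangle|\ge\|h\|/\sqrt2$ for a uniform sign vector $g$ (Szarek, 1976).

*Proof of Theorem 3.* In a given stage and group, let $h=q-\hat q$.

*1. Each stage halves $|\mathcal J|$ in expectation.* Every sign vector $g$ of the fit satisfies $|\langle g,h\rangle_C|\le2\zeta$, and a group has at most $|\mathcal J|$ cells. Apply Property 5 with $\kappa=3v\log K$, and then Property 4(c). For the cells of one group we get

$$\mathbb E\sum_C\|h_C\|\le14\sqrt{\frac{v|G|\log K}T}+3\zeta|\mathcal J|\le\Big(56\cdot2^Nd\Lambda\sqrt{\frac{\log K}T}+3\zeta\Big)|\mathcal J| .$$

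Given the fit, $\mathbb ES_C\le\|h_C\|+\zeta$. Every set that stays open owns a cell with $S_C>\beta$. Sum over the groups and use $\log K\le\ell\le T$. The expected fraction of $\mathcal J$ that stays open is at most

$$\frac{448\cdot2^N\Gamma d\Lambda\ell}{\alpha T}+\frac{32\Gamma\zeta}\alpha\le\frac12 .$$

Initially $|\mathcal J|\le e^L$. So $\mathcal J$ is empty after $2\ell$ stages, except with probability $e^{L-\ell}$.

*2. The estimates are accurate.* Condition on the fit. By Khintchine's inequality and Property 2, we have $S_C\ge\|h_C\|/2-\zeta$ except with probability $e^{-T/50}\le e^{-\ell}$. Up to an error $\zeta$, the difference $\tilde q_C(\omega)-q(\omega)$ equals

$$\frac1T\sum_t\sum_{\omega'\in C\setminus\{\omega\}}g^t(\omega)g^t(\omega')h(\omega').$$

The products of signs here are independent and uniform. By Hoeffding's inequality, the sum is at most $\|h_C\|\sqrt{2\ell/T}$ in absolute value, except with probability $2e^{-\ell}$.

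When both bounds hold, $S_C\le\beta$ implies $\|h_C\|\le2(\beta+\zeta)\le4\beta$. Then

$$|\tilde q_C(\omega)-q(\omega)|\le4\beta\sqrt{2\ell/T}+\zeta\le\alpha .$$

Over all states, iterations, stages, groups and slates, the failure probabilities total at most $KI(6\ell\Gamma M+e^L)e^{-\ell}$. This is below $1/3$ for large $C_0$.

*3. Finding the best slate.* The next policy $\pi'$ picks the slate with the smallest estimate at each state. Let $\mathcal T_{\pi'}$ be its Bellman operator, let $\mathcal T$ be the optimal one, and let $\delta=2\alpha H$. Then

$$\mathcal T_{\pi'}V_\pi\le\mathcal TV_\pi+\delta\le V_\pi+\delta .$$

Iterating $\mathcal T_{\pi'}$ gives $V_{\pi'}\le V_\pi+\delta H$. One more application gives $V_{\pi'}\le\mathcal TV_\pi+\delta H$. Hence

$$\|V_{\pi'}-V^*\|_\infty\le\lambda\|V_\pi-V^*\|_\infty+\delta H .$$

After $I$ iterations the error is at most $\lambda^IH+\delta H^2\le\epsilon$. The number of tables is at most $I(1+8\ell\Gamma T)$, which is within the stated bound. ∎

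**Unrestricted users.** Theorem 2 is also tight up to logarithms, for fixed $N$, $\lambda$ and $\epsilon$. Greedily colour the slates with $\binom NdK^{N-d}$ colours, so that slates sharing $d$ items have different colours. Each $\omega\ne\omega_s$ contains a $d$-set $J\not\subseteq\omega_s$, and no other slate of its colour contains $J$. Taking $g$ in (4) to be the indicator of a colour thus reads all slates of that colour. With step 3 above, this is a deterministic learner for all Markovian users with $O(2^NIK^{N-d})$ tables.

## 4 Evaluation of the bounds

*A. Number of tables.* Fix $N$, $\lambda\ge1/2$ and $\epsilon\le1/16$, and let $K$ grow. Up to logarithms, and reading negative exponents as zero, we have proved the following.

| Users | Learner | Necessary | Sufficient |
|---|---|---|---|
| all Markovian | randomised | $K^{N-d}$ | $K^{N-d}$ |
| populations | deterministic | $K^{N-d}$ | $K^{N-d}$ |
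| populations | randomised | $K^{N/2-d}$ | $K^{(N+1)/2-d}$ |

Take $N=10$, the larger slate size tested by Giovanidis (2022). The best learner for populations needs between $K^4$ and $K^{4.5}$ item tables, against $K^9$ for any deterministic rule. Order six needs only polylogarithmically many tables, whereas order four needs about $K$ or more. These are statements about large catalogs. The constants make Theorem 1 vacuous at the sizes $K\le100$ of those simulations.

*B. Other statistics.* The proof of Theorem 1 bounds the number of arbitrary linear queries to $f$. On the hard instances the whole transition kernel is affine in $f$. So the same bound holds for the total number of scalar expectations of functions of $(s,\omega,s')$ that a learner observes, under distributions of $(s,\omega)$ of its choice. This includes statistics that record the clicked item.

*C. Other hard users.* Replace each must-include profile by the ranking profile that lists $Y$ and has target $0$. The values and tables do not change, so Theorems 1 and 2(a) hold for mixtures of rankings alone.

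Theorem 1 also holds when rejection of the slate is the costly outcome, provided $\epsilon\le2^{-N-4}$. Exchange the costs $0$ and $1$, so that the learner must minimise $f$. Following the parity construction of Simchowitz et al. (2016), take $Y$ uniform subject to $|Y\cap A|$ being odd. Then $\mathbb Eu_Y=2^{-N}(\mathbf 1-e_A)$. Giving this mixture weight $2^N\theta\le1/2$ produces $f=\theta\mathbf 1-\theta e_A+b$. The first term is known, and the rest of the proof is unchanged.

*D. What remains open.* A factor $\sqrt K$ separates Theorems 1 and 3. For even $N$, we therefore do not decide whether order exactly $N/2$ works with polylogarithmically many tables. Theorem 3 counts tables only, and we do not claim that `SlateRoot` is efficient in computation or in user interactions. Our results also do not address the asymptotic convergence of the online SlateFree updates.

## A Appendix

**[Proof Property 1.]** Let $\chi_i=-1$ if $i\in Y$, and $\chi_i=1$ otherwise. Then $\varphi_w=\sum_\omega w(\omega)\prod_{i\in\omega}\frac{1+\chi_i}2$ is a multilinear polynomial of degree at most $N$ in independent uniform signs. The coefficient of $\prod_{i\in\omega}\chi_i$ is $2^{-N}w(\omega)$, so Parseval's identity gives the first claim. The second is Bonami's lemma: every such polynomial $p$ satisfies $\mathbb Ep^4\le9^N(\mathbb Ep^2)^2$ (O'Donnell, 2014, Section 9.1). ∎

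**[Proof Property 2.]** For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Hence $\mathbb Ee^{-\mu Z}\le\exp(-\mu\mathbb EZ+\mu^2\mathbb EZ^2/2)$ for $\mu\ge0$. Apply Markov's inequality to the product of $n$ copies, with $\mu=\delta/\mathbb EZ^2$. ∎

**[Proof Property 3.]** Consider the seminorm $\nu(w)=\big(\frac1n\sum_a\langle w,x^a\rangle^2\big)^{1/2}$. By (2), $\nu(w)\le B\|w\|_*$. The $\|\cdot\|_*$-unit sphere in the span of $w_1,\dots,w_t$ has a $1/(8B)$-net of at most $(1+16B)^t\le(17B)^t$ points. By Properties 1 and 2, a given net point has $\nu^2<3/4$ with probability at most $\exp(-n/(32\cdot9^N))$. If no net point does, then $\nu\ge\sqrt{3/4}-1/8>1/\sqrt2$ on the whole sphere. This gives $\Sigma_t\succeq\frac12I$. ∎

**[Proof Property 4.]** Assume $\mathcal J\ne\emptyset$, since otherwise no slate is open. Let $\mathcal J^+$ consist of $\mathcal J$ and the $d$-subsets of $\omega_s$. Then $|\mathcal J^+|\le2^{N+1}|\mathcal J|$, and all $d$-subsets of an open slate belong to $\mathcal J^+$.

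The *degree* of an item is the number of sets of $\mathcal J^+$ that contain it. An open slate has *level* $D\in\{1,2,4,\dots\}$ if the smallest degree among its items lies in $[D,2D)$. Degrees are at most $e^L$, so there are at most $3L$ levels.

There are at most $2^NM\le e^{2L}$ pairs of a slate $\omega$ and a $d$-set $J\subseteq\omega$. A uniformly random set of items $U$ satisfies $\omega\cap U=J$ with probability $2^{-N}$. By a union bound, some family $\mathcal U$ of at most $\lceil2^{N+1}L\rceil$ sets contains such a $U$ for every pair.

For each level $D$ and each $U\in\mathcal U$, form the group of open slates of level $D$ with $\omega\cap U\in\mathcal J$. Partition it into cells according to the owner $\omega\cap U$. This gives at most $\Gamma$ groups, and (b) holds by the choice of $\mathcal U$. If a slate of the group contains an owner $J$, then $J\subseteq\omega\cap U$. Both sets have size $d$, so they are equal, which proves (a).

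For (c), every item used by the group $G$ has degree at least $D$, so $vD\le d|\mathcal J^+|$. Every slate of $G$ has an item $i$ of degree below $2D$. The slate is the union of two sets of $\mathcal J^+$ through $i$, possibly equal, and $\max\{0,N+1-2d\}$ further items. Therefore $|G|\le v(2D)^2\Lambda^2$, and

$$\sqrt{v|G|}\le2vD\Lambda\le2d\Lambda|\mathcal J^+|\le2^{N+2}d\Lambda|\mathcal J| .\qquad∎$$

**[Proof Property 5.]** We use two facts about independent uniform signs $\chi_i$ and a bounded set of vectors $a$ (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.8 and 26.9). The contraction lemma states that $\mathbb E\sup_a\sum_i\chi_i|a_i|\le\mathbb E\sup_a\sum_i\chi_ia_i$. Massart's lemma bounds the right side by $\sqrt{2\kappa}\max_a\|a\|$ when there are at most $e^\kappa$ vectors.

By Khintchine's inequality, replacing $\|h_C\|/\sqrt2$ with $\mathbb E|\langle g,h\rangle_C|$ can only increase the left side of the claim. The restrictions $g^t_C$ are independent over the pairs $(t,C)$, because the cells are disjoint. Symmetrisation and then contraction give the bound

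$$\frac2T\,\mathbb E\sup_h\sum_{t,C}\chi_{t,C}|\langle g^t,h\rangle_C|\le\frac2T\,\mathbb E\sup_h\sum_{t,C}\chi_{t,C}\langle g^t,h\rangle_C=\frac4T\,\mathbb E\sup_{x\in\mathcal D}\sum_t\langle g^t,x\rangle .$$

The equality holds because the vectors $\chi_{t,C}\,g^t_C$ are again independent and uniform, and $h$ ranges over $\mathcal D-\mathcal D$. The last supremum is attained at one of at most $e^\kappa$ points. Each such point, repeated $T$ times, has norm at most $\sqrt{T|G|}$. Massart's lemma gives $4\sqrt{2\kappa|G|/T}$. ∎
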